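# One Inequality for Software Benchmarking

Claude

*Autonomous unpublished manuscript*

### A Short Proof of Consistency in Stateful Environments

**Abstract.** A computer remembers what it has run, so the noise in one timing can depend on all the timings before it. Melis [2026] showed that blocked and simple randomized experiments nevertheless estimate the performance difference of two programs at the rate $n^{-1/2}$. That proof treats the two designs separately, and its variance bound requires solving an optimal control problem and counting the zeros of two random walks. We derive all of these rates from one bound on the mean squared error, proved in half a page by symmetry, orthogonality and the triangle inequality. The bound has explicit constants, holds for any number of programs and has the correct order for every choice of block sizes.

## 1 Introduction

Caches, schedulers and thermal controllers carry information from one run of a program to the next. A benchmark that assumes nothing about their dynamics must therefore work against an adversary who sees the past and chooses the next noise term. The main result of Melis [2026] is that randomizing the order of the runs suffices, provided that the noise is bounded and affects all programs alike. It is stated there as five theorems, which we collect in Theorem 3.

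The hard case is the blocked design. Programs are drawn without replacement, so the past reveals something about the next draw. The original proof finds the adversary who makes the best use of this information and then analyses that adversary. We only need to know how much information there is: with $r$ runs left in a block, the conditional mean of the next draw is of order $r^{-1/2}$. The simple randomized design falls to the same argument once we reveal the final run counts to the adversary.

This note does three things:

1. Prove one mean squared error bound for designs that are symmetric within blocks (§5);
2. Deduce the main theorem by computing one second moment for each design (§6, §7);
3. Determine which block sizes give the rate $n^{-1/2}$, which corrects a side condition in the original statement (§6.3).

The core argument is in Appendix B. No result of Melis [2026] is used in the proofs.

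## 2 Conventions

We mostly keep the notation of Melis [2026]. Random variables (rvs) are uppercase, vectors are bold, and $\boldsymbol F_{<i}$ stands for $(F_1,\dots,F_{i-1})$. The Roman letters $\mathrm F$ and $\mathrm M_c$ are constants.

We write $\|Z\|=\mathrm E[Z^2]^{1/2}$. Since
$$
\|Z\|^2=\mathrm E[Z]^2+\operatorname{Var}[Z],\qquad P(|Z|\geq t)\leq \|Z\|^2/t^2\quad(t>0), \tag{1}
$$
a bound on the norm of an estimation error also bounds its bias, its standard deviation and its order in probability.

## 3 Problem Formalization

We compare a finite set $\mathcal F$ of $\mathrm F\geq2$ programs in a configuration $c$, that is, on a single benchmark. An experiment runs the programs in the order given by a random *schedule* $\boldsymbol F=(F_1,\dots,F_n)$. Let $N_h$ be the number of runs of program $h$, and let $\boldsymbol N=(N_h)_{h\in\mathcal F}$.

**Definition 1** (Designs). A *blocking* $\boldsymbol b=(b_1,\dots,b_K)$ is a sequence of positive multiples of $\mathrm F$ with sum $n$.

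- The *blocked design* $\beta(\boldsymbol b)$ cuts the runs into consecutive blocks of these sizes. Block $k$ is a uniformly random ordering of $b_k/\mathrm F$ copies of each program, independent of the other blocks. With a single block, we write $\beta(n)$.
- The *simple randomized design* $\alpha(n)$, for any $n\geq\mathrm F$, draws the $F_i$ independently and uniformly, conditioned on all run counts being positive.

### 3.1 The Measurement Model

Neither design looks at the measurements, so we may draw the whole schedule first.

**Definition 2** (Configuration model). The environment starts in an arbitrary state $U_1$, independent of the schedule. Run $i$ has the following steps.

1. The noise $\mathcal E_i$ is drawn from a law depending on $U_i$.
2. The true run time $\mathcal T_i$ is drawn from a law depending on $F_i$, with mean $\theta_{F_i}$.
3. We observe $T_i=\mathcal T_i+\mathcal E_i$.
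4. The state $U_{i+1}$ is drawn from a law depending on $(U_i,F_i,T_i)$.

Given the variables named, each draw is independent of the schedule and of all earlier draws. The laws are arbitrary except that $|T_i|,|\mathcal T_i|,|\mathcal E_i|\leq\mathrm M_c$.

Multiplicative noise is covered by reading these quantities as logarithms. Besides boundedness, we use only two immediate properties of the model. With $\boldsymbol X_i=(\boldsymbol T_{<i},\boldsymbol{\mathcal E}_{\leq i})$,

- (M.1) the law of $\boldsymbol X_i$ given $\boldsymbol F$ depends only on $\boldsymbol F_{<i}$;
- (M.2) $\mathrm E[T_i\mid\boldsymbol F,\boldsymbol X_i]=\theta_{F_i}+\mathcal E_i$.

### 3.2 The Main Theorem

The loss of program $h$ is $\theta_h$ plus a mean noise term common to all programs. For programs $f\neq g$, the true delta and its estimator are thus
$$
\delta^c=\theta_f-\theta_g,\qquad \hat\Delta^c=\bar T_f-\bar T_g,
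$$
where a bar with subscript $h$ denotes the average over the runs of $h$.

**Theorem 3** (Melis [2026]). *In the configuration model, the following hold.*

1. *Under $\beta(n)$, the variance of $\hat\Delta^c$ is $O(n^{-1})$ and its bias is $O(n^{-1/2})$.*
2. *Along any sequence of blockings whose average block size tends to infinity, the bias and the standard deviation of $\hat\Delta^c$ tend to zero. Both are $O(n^{-1/2})$ if the block sizes grow exponentially.*
3. *Under $\alpha(n)$, both $\bar{\mathcal E}_f-\bar{\mathcal E}_g$ and $\hat\Delta^c-\delta^c$ are $O_p(n^{-1/2})$.*

The original statement paraphrases exponential growth as some block having size proportional to $n$. That weaker condition is not sufficient (Example 12). We prove the rate under exponential growth, and in fact for every sequence of blockings for which it is true.

## 4 Deltas to Decision

We first record why a norm bound is enough for choosing the fastest program. Given probability weights $P(c)$ on the configurations of a suite, let $\delta(f,g)$ and $\hat\Delta(f,g)$ be the weighted averages of $\delta^c$ and $\hat\Delta^c$. Fix $p\in(0,1)$, and let $Q_p(f,g)$ be the $p$-quantile of $\hat\Delta(f,g)-\delta(f,g)$. The decision rule of Melis [2026] picks a program $f$ with $\hat\Delta(f,g)\leq-Q_p(g,f)$ for all $g\neq f$, and abstains if there is none.

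**Proposition 4** (Errors to decisions). *Suppose that $\|\hat\Delta^c-\delta^c\|\leq\rho_c$ for all pairs of programs, and let $\rho=\sum_cP(c)\rho_c$. Then*
$$
-\rho/\sqrt p\leq Q_p(f,g)\leq\rho/\sqrt{1-p}.
$$
*If $\rho\to0$ and the fastest program is unique, the rule picks it with probability tending to $1$.*

The proof is in Appendix A. The values of $\rho_c$ obtained below depend on the environment only through $\mathrm M_c$, so they also bound the worst-case quantiles.

## 5 Delta Experiments

We now isolate what the two designs have in common. Fix $f\neq g$ and assume that $N_f,N_g>0$.

**Definition 5** (Weights). The weight of run $i$ is
$$
W_i=\frac{\mathbb 1_{F_i=f}}{N_f}-\frac{\mathbb 1_{F_i=g}}{N_g},
$$
and $w=\max_i\|W_i\|$.

Since $\hat\Delta^c=\sum_iW_iT_i$ and $\delta^c=\sum_iW_i\theta_{F_i}$, the error is
$$
\hat\Delta^c-\delta^c=\sum_{i=1}^nW_i\,(T_i-\theta_{F_i}). \tag{2}
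$$

**Definition 6** (Symmetric design). A design is *symmetric* with consecutive blocks of sizes $b_1,\dots,b_K\geq2$, summing to $n$, if

- (S.1) swapping two entries of $\boldsymbol F$ in the same block leaves its law unchanged;
- (S.2) the weights sum to zero over each block.

**Theorem 7** (Delta bound). *In a symmetric design,*
$$
\|\hat\Delta^c-\delta^c\|\leq2\mathrm M_c\,w\Bigl(\sqrt n+\sum_{k=1}^K\sqrt{b_k}\Bigr)\leq4\mathrm M_c\,w\sum_{k=1}^K\sqrt{b_k}.
$$
*The same bounds hold for $\|\bar{\mathcal E}_f-\bar{\mathcal E}_g\|$.*

The proof is in Appendix B. It splits each term of (2) into the part that the environment can predict and the part that it cannot. The unpredictable parts are orthogonal, which gives the term $\sqrt n$. The predictable part has norm at most $\mathrm M_cw/\sqrt r$ when $r$ runs remain in the block, which gives the terms $\sqrt{b_k}$.

**Remark 8** (Revealing the counts). When the run counts are random, $W_i$ depends on future draws through its denominators. We therefore treat $\boldsymbol N$ as known from the start. Swapping two runs does not change $\boldsymbol N$, so the symmetry survives, and the random denominators need no separate treatment.

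## 6 Blocked Experiments

The design $\beta(\boldsymbol b)$ is symmetric, because each block is shuffled uniformly and contains $f$ and $g$ equally often. Each $W_i$ takes the values $\pm\mathrm F/n$ with probability $1/\mathrm F$ each and is zero otherwise. Hence $w=\sqrt{2\mathrm F}/n$, and Theorem 7 reads as follows.

**Theorem 9** ($\beta$ bound). *Under $\beta(\boldsymbol b)$,*
$$
\|\hat\Delta^c-\delta^c\|\leq\frac{4\mathrm M_c\sqrt{2\mathrm F}}{n}\sum_{k=1}^K\sqrt{b_k}.
$$

### 6.1 Single-Block Experiments

With one block, the bound is $4\mathrm M_c\sqrt{2\mathrm F/n}$. By (1), the squared bias and the variance sum to at most $32\,\mathrm M_c^2\,\mathrm F/n$. This proves part 1 of Theorem 3.

### 6.2 Asymptotics with Growing Blocks

**Corollary 10** (Growing blocks). *Under $\beta(\boldsymbol b)$ with average block size $\bar b=n/K$,*
$$
\|\hat\Delta^c-\delta^c\|\leq4\mathrm M_c\sqrt{2\mathrm F/\bar b}.
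$$
*If $b_k\leq a\,n\,q^{k-K}$ for all $k$, with constants $a>0$ and $q>1$, then $\|\hat\Delta^c-\delta^c\|=O(n^{-1/2})$.*

The last hypothesis holds if $b_{k+1}\geq qb_k$ for all $k$, or if $b_k$ is within constant factors of $q^k$. It also holds if the number of blocks is bounded. With (1), this proves part 2 of Theorem 3. The remaining proofs for this section are in Appendix C.

### 6.3 Sharpness

This subsection is not needed for Theorem 3. It shows that Theorem 9 is within a factor of $4\sqrt2$ of the worst case for every blocking, by means of the guessing strategy of Blackwell and Hodges [1957].

**Proposition 11** (Matching bias). *There is an environment in which, under every $\beta(\boldsymbol b)$,*
$$
\mathrm E[\hat\Delta^c]-\delta^c\geq\frac{\mathrm M_c\sqrt{\mathrm F}}{n}\sum_{k=1}^K\sqrt{b_k}.
$$

Thus the bias and the standard deviation are both $O(n^{-1/2})$ in all environments if and only if $\sum_k\sqrt{b_k}=O(\sqrt n)$.

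**Example 12** (One large block is not enough). Take $m$ blocks of size $\mathrm Fm$ followed by one of size $\mathrm Fm^2$. Then $n=2\mathrm Fm^2$, the last block holds half of the runs, and the average block size tends to infinity with $m$. In Proposition 11, the small blocks alone contribute a bias of at least $\mathrm M_c/(2\sqrt m)$, which is of order $n^{-1/4}$.

## 7 Simple Randomized Experiments

The design $\alpha(n)$ is symmetric with a single block. Indeed, its schedule is uniform over the sequences that contain every program, and $\sum_iW_i=1-1=0$.

To find $w$, note that $\sum_iW_i^2=1/N_f+1/N_g$. By the symmetry among runs and among programs,
$$
w^2=\frac2n\,\mathrm E[1/N_f]\leq\frac{4\mathrm F}{n^2},
$$
where the inequality is the elementary Lemma 14 in Appendix D. Theorem 7 now gives the following.

**Theorem 13** ($\alpha$ bound). *Under $\alpha(n)$, both $\|\hat\Delta^c-\delta^c\|$ and $\|\bar{\mathcal E}_f-\bar{\mathcal E}_g\|$ are at most $8\mathrm M_c\sqrt{\mathrm F/n}$.*

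With (1), this proves part 3 and completes the proof of Theorem 3. It also strengthens the rate in probability to a mean square bound valid for every $n\geq\mathrm F$.

## 8 Further Considerations

### 8.1 The Original Proof

The only earlier proof of Theorem 3 that we know of is that of Melis [2026]. Its bound on the single-block variance has four stages:

1. The worst noise is shown to take only extreme values.
2. A greedy strategy is shown to be optimal, by backward induction and an exchange argument.
3. The greedy sum is bounded by the numbers of zeros of two random walks.
4. These numbers are bounded by stochastic domination and published results on tied-down walks.

The bias and the multi-block case have arguments of their own. The simple randomized design is handled by a ratio identity, the central limit theorem, the Azuma–Hoeffding inequality and a reduction to two programs.

Theorem 7 replaces all of these arguments. Its closest ancestor is the bias calculation in that paper, which sums the expected absolute values of the conditional means of the draws. Measuring those conditional means in $L^2$ controls the variance as well, since what remains is an orthogonal sum.

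We do not reprove the exact optimality of greedy noise, which serves there as a step towards the variance rate. Nor do we address the dynamic programs and heuristic approximations of that paper.

### 8.2 Classical Experiment Design

Each of our ingredients is standard. The split into predictable and orthogonal parts is the Doob decomposition [Doob, 1953]. Revealing the final counts is a discrete analogue of adding the endpoint of a Brownian motion to its filtration [Itô, 1978]. Conditioning on group sizes, to treat independent assignment as a shuffle, is also familiar in statistics [Hansen and Bowers, 2008].

The predictability of balanced designs was studied by Blackwell and Hodges [1957] under the name of selection bias, and by Diaconis and Graham [1981] as card guessing with feedback. The negative correlation within blocks appears in the analysis of accidental bias by Efron [1971], recently continued by Tomo and Tamano [2026]. In that analysis, the nuisance sequence is fixed before the assignments are drawn. The same is true of the weights and outcomes in the concentration bounds of Barber [2024] and Freidling [2026].

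### 8.3 Adaptive Environments

Bojinov and Shephard [2019] allow outcomes to depend on past assignments, and obtain martingale errors by weighting with inverse assignment probabilities. Shamir [2016] analyses stochastic gradient methods by replacing the next draw without replacement with the average of the remaining ones. We use the same device.

Alon et al. [2021] prove laws of large numbers for a uniformly random subset of an adaptively chosen stream. This is close to the single-block case with binary noise. Their bounds have exponential tails and are uniform over families of sets, and their proof goes through double sampling and online couplings between samplers.

## 9 Conclusions

The consistency of randomized benchmarking rests on two properties of the design: runs within a block are interchangeable, and their weights sum to zero. These give one inequality that covers bias and variance, both designs and any number of programs, without identifying the worst environment. We have not optimized the constants, so sharper tail bounds would be preferable for planning experiments at high confidence.

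## A Proofs for Deltas to Decision

**Proposition 4** (restated). *We have $-\rho/\sqrt p\leq Q_p(f,g)\leq\rho/\sqrt{1-p}$. If $\rho\to0$, a unique fastest program is picked with probability tending to $1$.*

*Proof.* The triangle inequality gives $\|\hat\Delta(f,g)-\delta(f,g)\|\leq\rho$, whatever the dependence between configurations. The quantile bounds follow from (1).

If $\rho\to0$, then $\hat\Delta(f,g)+Q_p(g,f)\to\delta(f,g)$ in probability for each of the finitely many pairs. For the unique fastest program $f^*$ and any $g\neq f^*$, this limit is negative for $(f^*,g)$ and positive for $(g,f^*)$. So, with probability tending to $1$, $f^*$ meets the condition of the rule and no other program does. ∎

## B Proofs for Delta Experiments

**Theorem 7** (restated). *In a symmetric design, both $\|\hat\Delta^c-\delta^c\|$ and $\|\bar{\mathcal E}_f-\bar{\mathcal E}_g\|$ are at most $2\mathrm M_cw\bigl(\sqrt n+\sum_k\sqrt{b_k}\bigr)\leq4\mathrm M_cw\sum_k\sqrt{b_k}$.*

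*Proof.* Both rvs have the form $\sum_iW_iY_i$, with $Y_i=T_i-\theta_{F_i}$ by (2) or with $Y_i=\mathcal E_i$. In either case, $|Y_i|\leq2\mathrm M_c$ and, by (M.2), $\mathrm E[Y_i\mid\boldsymbol F,\boldsymbol X_i]=\mathcal E_i$. Define the history $\boldsymbol H_i=(\boldsymbol N,\boldsymbol F_{<i},\boldsymbol X_i)$, which includes $\mathcal E_i$. Conditioning first on $(\boldsymbol F,\boldsymbol X_i)$ shows that
$$
D_i:=\mathrm E[W_iY_i\mid\boldsymbol H_i]=\mathcal E_i\,\mathrm E[W_i\mid\boldsymbol H_i].
$$

*The unpredictable part.* The rv $W_iY_i-D_i$ has mean zero given $\boldsymbol H_i$ and is a function of $\boldsymbol H_j$ for every $j>i$. These rvs are therefore orthogonal. Each has norm at most $\|W_iY_i\|\leq2\mathrm M_cw$, so
$$
\Bigl\|\sum_i(W_iY_i-D_i)\Bigr\|\leq2\mathrm M_cw\sqrt n. \tag{3}
$$

*The predictable part.* Let $J$ consist of $i$ and the later runs in its block, and let $r=|J|$. For $j\in J$, swapping $F_i$ and $F_j$ fixes $\boldsymbol N$ and $\boldsymbol F_{<i}$ and turns $W_i$ into $W_j$. By (S.1) and (M.1), this swap preserves the joint law of $(\boldsymbol F,\boldsymbol X_i)$. Hence $\mathrm E[W_i\mid\boldsymbol H_i]=\mathrm E[W_j\mid\boldsymbol H_i]$. Averaging over $J$ and applying Jensen's inequality,
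$$
\|D_i\|\leq\mathrm M_c\Bigl\|\mathrm E\Bigl[\frac1r\sum_{j\in J}W_j\Bigm|\boldsymbol H_i\Bigr]\Bigr\|\leq\frac{\mathrm M_c}{r}\Bigl\|\sum_{j\in J}W_j\Bigr\|.
$$

By (S.1), $\mathrm E[W_jW_l]$ has the same value for all $j\neq l$ in the block. That value is not positive, because the square of the block's total weight is zero by (S.2). Thus $\|\sum_{j\in J}W_j\|^2\leq rw^2$, and $\|D_i\|\leq\mathrm M_cw/\sqrt r$. Summing over all runs,
$$
\Bigl\|\sum_iD_i\Bigr\|\leq\mathrm M_cw\sum_{k=1}^K\sum_{r=1}^{b_k}\frac1{\sqrt r}\leq2\mathrm M_cw\sum_{k=1}^K\sqrt{b_k}. \tag{4}
$$

Adding (3) and (4) gives the first bound, and $\sqrt n\leq\sum_k\sqrt{b_k}$ gives the second. ∎

## C Proofs for Blocked Experiments

**Corollary 10** (restated). *Under $\beta(\boldsymbol b)$, the error has norm at most $4\mathrm M_c\sqrt{2\mathrm F/\bar b}$. Its norm is $O(n^{-1/2})$ if $b_k\leq a\,n\,q^{k-K}$ for all $k$.*

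*Proof.* Apply Theorem 9. For the first claim, $\sum_k\sqrt{b_k}\leq\sqrt{Kn}$ by Cauchy–Schwarz. For the second, summing a geometric series gives $\sum_k\sqrt{b_k}\leq\sqrt{an}/(1-q^{-1/2})$. ∎

**Proposition 11** (restated). *In some environment, the bias under every $\beta(\boldsymbol b)$ is at least $\mathrm M_c\sqrt{\mathrm F}\,n^{-1}\sum_k\sqrt{b_k}$.*

*Proof.* Let $\Lambda_i=\mathbb 1_{F_i=f}-\mathbb 1_{F_i=g}$ and $L_i=\sum_{j\leq i}\Lambda_j$. Take $\mathcal T_i=0$, $U_i=L_{i-1}$ and $\mathcal E_i=-\mathrm M_c\operatorname{sign}(U_i)$, with $\operatorname{sign}(0)=0$. This is an instance of Definition 2 with $\delta^c=0$. We have
$$
|L_i|-|L_{i-1}|=\Lambda_i\operatorname{sign}(L_{i-1})+\mathbb 1_{L_{i-1}=0,\ \Lambda_i\neq0}.
$$
Summing over $i$ and using $L_0=L_n=0$ gives
$$
\hat\Delta^c=\frac{\mathrm F}{n}\sum_i\Lambda_i\mathcal E_i=\frac{\mathrm F\,\mathrm M_c}{n}R,
$$
where $R$ counts the steps at which $L$ leaves zero.

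Block $k$ starts with $L=0$, and its runs of $f$ and $g$ form a uniformly random ordering of $m=b_k/\mathrm F$ copies of each. Its expected contribution to $R$ is therefore
$$
\binom{2m}{m}^{-1}\sum_{j=0}^{m-1}\binom{2j}{j}\binom{2m-2j}{m-j}=4^m\binom{2m}{m}^{-1}-1.
$$
Here we used that the sum up to $j=m$ is $4^m$, as seen by squaring the power series of $(1-4x)^{-1/2}$. The right-hand side equals $1$ for $m=1$. For $m\geq2$, the standard bound $\binom{2m}{m}\leq4^m/\sqrt{\pi m}$ makes it at least $\sqrt{\pi m}-1\geq\sqrt m$. Hence $\mathrm E[R]\geq\sum_k\sqrt{b_k/\mathrm F}$. ∎

## D Proofs for Simple Randomized Experiments

**Lemma 14** (Reciprocal run counts). *Under $\alpha(n)$, $\mathrm E[1/N_f]\leq2\mathrm F/n$.*

*Proof.* Since $\sum_hN_h=n$, it suffices to show that $\mathrm E[N_h/N_f]\leq2$ for each $h\neq f$. The probability $P(\boldsymbol x)$ of a vector of positive counts is proportional to the reciprocal of the product of their factorials. If $x_h\geq2$, moving one run from $h$ to $f$ gives a positive vector $\boldsymbol x'$ with
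$$
P(\boldsymbol x')=P(\boldsymbol x)\frac{x_h}{x_f+1}\geq\frac12P(\boldsymbol x)\frac{x_h}{x_f}.
$$
The map $\boldsymbol x\mapsto\boldsymbol x'$ is injective, and $x'_f\geq2$. If instead $x_h=1$, then $x_h/x_f\leq1$. As $N_h$ and $N_f$ have the same law,
$$
\mathrm E[N_h/N_f]\leq2P(N_f\geq2)+P(N_f=1)\leq2.
$$
∎
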